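\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand\bx{\mathbf x}
\newcommand\bb{\mathbf b}
\newcommand\bz{\mathbf z}
\newcommand\bv{\mathbf v}
\newcommand\bbe{\boldsymbol\beta}
\newcommand\bth{\boldsymbol\theta}
\newcommand\wbbe{\widehat{\bbe}}
\newcommand\wC{\widehat{\mathcal C}}
\newcommand\wCg{\widehat{\mathcal C}_{\rm LG}}
\newcommand\esp{\mathbb E}
\newcommand\prob{\mathbb P}
\newcommand\real{\mathbb R}
\newcommand\tr{^{\top}}
\newcommand\ii{\mathrm i}
\newcommand\ve{\varepsilon}
\newcommand\rad{\operatorname{rad}}
\newcommand\stm[1]{\vskip0.12in\noindent\textbf{#1}}

\begin{document}

\title{Robust estimation in single index models with mean--shift outliers and an unknown error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study a single index model in which a proportion $\ve<1/2$ of the responses is shifted by arbitrary amounts, which may depend on the covariates but not on the errors. The covariates are bounded and have a density, and the link has a continuous, almost surely nonzero derivative. We show that the index can be estimated consistently, without knowing the link, $\ve$ or the error distribution, whenever the characteristic function of the errors has unbounded support. This covers every strongly unimodal density, and the condition is necessary even if the error distribution is known. We also give a confidence set valid for all error distributions. For supersmooth errors its radius has the optimal order and, when $\ve$ is below an explicit threshold, the same optimal constant as if the error distribution were known. For log--Gamma errors with unknown shape, a version of it has the optimal constant for every $\ve<1/2$, at the rate $1/\log n$. In contrast, when the probability of an outlier is at most $\ve$ at each covariate value, the minimax errors for the shape and for the link at a point are of order $1/\log\log n$. We determine their constants.
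\end{abstract}

\section{Introduction}

Single index models allow a response to depend on several covariates in a nonlinear way, while the only function to be estimated is univariate. They assume that $y=\eta(\bbe\tr\bx)+\epsilon$, where the link $\eta$ and the unit vector $\bbe\in\real^q$, $q\ge2$, are unknown. With clean data, $\bbe$ can be estimated at the $\sqrt n$--rate (H\"ardle \textsl{et al.}, 1993), and $M$--type procedures were given by Delecroix \textsl{et al.} (2006) and Boente and Rodriguez (2012).

Agostinelli, Bianco and Boente (2017) treated asymmetric unimodal errors with an unknown nuisance parameter. Their main example is the log--Gamma density
\begin{equation}\label{lg}
g(s,\gamma)=\frac{\gamma^\gamma}{\Gamma(\gamma)}\exp\{\gamma(s-e^s)\}\,.
\end{equation}
They estimate $\gamma$ first, use it to calibrate a bounded loss, and establish consistency for clean data. The behaviour under contamination is examined through an empirical influence curve and a simulation study. In all six of their contamination schemes an outlier has a wrong mean, but its error follows the same distribution as the others. The data therefore obey the mean--shift outlier model (Cook and Weisberg, 1982; She and Owen, 2011)
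\begin{equation}\label{model}
y_i=\eta(\bbe\tr\bx_i)+\zeta_i+\epsilon_i\,,\qquad \#\{i\le n:\zeta_i\ne0\}\le\ve n\,.
\end{equation}
The shifts $\zeta_i$ may depend in any way on all the covariates, and the errors are independent of both. Two questions arise. Can the bias caused by such outliers be removed, rather than only bounded? And how much is lost because the nuisance parameter is unknown?

Under gross errors (Huber, 1964) a bias of order $\ve$ is unavoidable in regular models, see Chen \textsl{et al.} (2018). Accordingly, the bounds of Dalalyan and Thompson (2019) for linear regression and of Das \textsl{et al.} (2026) for single index models do not vanish when $\ve$ is fixed. In linear regression, consistency is known when the shifts are independent of the covariates (Bhatia \textsl{et al.}, 2017), and for Gaussian covariates when the contaminated responses are selected at random (Diakonikolas \textsl{et al.}, 2026a). Neither setting allows the outliers to be selected after seeing the covariates.

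The closest results concern the location model. Jin and Cai (2007) and Cai and Jin (2010) recovered the centre of a normal sample with shifted observations from its characteristic function at a high frequency. Carpentier \textsl{et al.} (2021) treated one--sided shifts, and Kotekal and Gao (2025) found the minimax rates for arbitrary shifts and normal errors with unknown variance. Diakonikolas \textsl{et al.} (2025) considered multivariate normal means. Diakonikolas \textsl{et al.} (2026b) obtained upper and lower bounds for a general known error distribution in terms of its characteristic function. The use of high frequencies, and of Fourier matching for lower bounds, comes from these papers. In all of them the error distribution is known, at least up to scale.

The aim of this paper is to show that, for the index, the error distribution may be completely unknown. For bounded covariates with a density and a smooth link whose derivative is almost surely nonzero, one estimator is consistent for every $\ve<1/2$ and every error distribution for which consistency is possible at all. For supersmooth errors we find the optimal order of the radius of a confidence set. We also find its exact constant, which is attained without knowing the error distribution when $\ve$ is below an explicit threshold, and for all $\ve<1/2$ within the family (\ref{lg}). The nuisance parameter itself is much harder to estimate. Under (\ref{lg}) the optimal rate is $1/\log n$ for the index, whereas $\gamma$ and the link cannot be estimated faster than $1/\log\log n$.

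The unknown error distribution can be eliminated because it is the same at all covariate values. Kitamura and Laage (2018) used this fact to identify finite mixtures of regressions. Here the shifts have no structure, and the main step is an inequality (Lemma 1) in which the unknown characteristic functions enter only through a weight and a phase that do not depend on $\bx$. The lower bounds show that this inequality is sharp.

The paper is organized as follows. Section 2 defines the procedure, first for log--Gamma errors and then in general. Section 3 contains the results on the index, and Section 4 those on the nuisance parameter and the link. All proofs are in the Appendix.

\section{The estimators}

Throughout, the $\bx_i$ are i.i.d.\ copies of a bounded vector $\bx$, rescaled so that $\|\bx\|\le1$. The $\epsilon_i$ are i.i.d.\ with characteristic function $\varphi$ and are independent of $(\bx_i,\zeta_i)_{i\le n}$. Since the sign of $\bbe$ is not identified, we put $d(\bb,\bbe)=\min\{\|\bb-\bbe\|,\|\bb+\bbe\|\}$. The \textsl{radius} of a set $\mathcal C$ of unit vectors is $\rad(\mathcal C)=\sup_{\bb\in\mathcal C}d(\bb,\bbe)$, where $\bbe$ is the true index.

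\subsection{The log--Gamma setting}

Let $\gamma$ belong to a compact interval $\mathcal K\subset(0,\infty)$. The characteristic function of (\ref{lg}) is $\varphi_\gamma(t)=\gamma^{-\ii t}\,\Gamma(\gamma+\ii t)/\Gamma(\gamma)$. Consider a small cell of covariate values, on which the regression function is close to $m$ and a proportion $a$ of the observations is not shifted. Up to sampling error, the cell average of $e^{\ii ty_i}$ is $\varphi_\gamma(t)$ times a point of the disc with centre $ae^{\ii tm}$ and radius $1-a$. If $a>1/2$, the outliers can turn the phase only by a bounded angle, which corresponds to an error of order $1/t$ in $m$. This suggests a minimum distance method, in the spirit of Donoho and Liu (1988), based on such averages.

For $1\le k\le n$, fix a $1/k$--net of the unit sphere with at most $(3k)^q$ points. Each pair $\bb_1,\bb_2$ in the net partitions the unit ball into at most $9k^2$ cells, according to the value of $(\lfloor k\bb_1\tr\bx\rfloor,\lfloor k\bb_2\tr\bx\rfloor)$. Let $\Pi_k$ be the family of these partitions. For complex numbers $u_1,\dots,u_n$ define
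$$
\|(u_i)\|_k=\max_{\mathcal P\in\Pi_k}\frac1n\sum_{C\in\mathcal P}\Big|\sum_{i:\,\bx_i\in C}u_i\Big|\,,\qquad
\tau_k=\frac{3k+4\sqrt{q\log n}}{\sqrt n}\,.
$$
Let $\mathcal G_n=\{j/n:0\le j\le n^2\}$, and let $\mathcal L_n$ be the set of functions on $[-1,1]$ whose supremum norm and Lipschitz constant are at most $\log n$. A \textsl{fit} $(\bb,\xi,\bz,\psi)$ consists of a unit vector $\bb$, a link $\xi\in\mathcal L_n$, a vector of shifts $\bz\in\real^n$ and a function $\psi:\mathcal G_n\to\mathbb C$. It is \textsl{accepted} if
\begin{equation}\label{accept}
\Big\|\Big(e^{\ii ty_i}-\psi(t)\,e^{\ii t\{\xi(\bb\tr\bx_i)+z_i\}}\Big)\Big\|_k\le\tau_k
\quad\mbox{for all } t\in\mathcal G_n \mbox{ and } k\le n\,.
\end{equation}
We define $\wCg$ as the set of directions $\bb$ of the accepted fits that have at most $\ve n$ nonzero shifts and $\psi=\varphi_\gamma$ for some $\gamma\in\mathcal K$.

\subsection{The proposal for an arbitrary error distribution}

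In the general case, $\psi$ is left free.
\begin{description}
\item[Step 1:] Find the fits that satisfy (\ref{accept}).
\item[Step 2:] Let $\wC$ be the set of directions of the accepted fits with at most $\ve n$ nonzero shifts.
\item[Step 3:] Let $\wbbe$ be the direction of an accepted fit with the smallest number of nonzero shifts, or any unit vector if no fit is accepted.
\end{description}
Note that $\wbbe$ does not use $\ve$. Step 1 is a combinatorial search, and we make no claim about its computational cost.

Let $n_C$ be the number of $\bx_i$ in $C$. Denote by $\Omega_n$ the event that the true quadruple $(\bbe,\eta,(\zeta_i),\varphi)$ satisfies (\ref{accept}) and that $\sum_{C\in\mathcal P}|n_C/n-\prob(\bx\in C)|\le\tau_k$ for all $k\le n$ and $\mathcal P\in\Pi_k$.

\stm{Proposition 1.} \textsl{Let $n\ge3$ and $\eta\in\mathcal L_n$. Under (\ref{model}), $\prob(\Omega_n)\ge1-1/n$ for every error distribution. On $\Omega_n$, both $\bbe$ and $\wbbe$ belong to $\wC$, and $\bbe\in\wCg$ if $\varphi=\varphi_\gamma$ with $\gamma\in\mathcal K$.}

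\section{Asymptotic results}

Fix $0<\ve<1/2$, the distributions of $\bx$ and $\epsilon$, and a point $(\bbe_0,\eta_0)$. An \textsl{admissible sequence} consists of true parameters $(\bbe_n,\eta_n)$ converging to $(\bbe_0,\eta_0)$ in $\real^q\times C^1[-1,1]$, together with any shifts satisfying (\ref{model}). Two sequences of models are \textsl{indistinguishable} if the total variation distance between the laws of the samples tends to zero. We will use the following assumptions.

\begin{enumerate}
\item[\textbf{A1.}] The vector $\bx$ has a density $f$ that vanishes outside the unit ball.
\item[\textbf{A2.}] $\eta_0\in C^1[-1,1]$ and $\prob\{\eta_0'(\bbe_0\tr\bx)=0\}=0$.
\item[\textbf{A3.}] The errors are supersmooth: $\varphi$ has no zeros, is continuously differentiable on $(0,\infty)$ and, for some $c_0,p>0$, $\log|\varphi(t)|\sim-c_0t^p$ and $|\varphi'(t)|\le\exp\{-(c_0+o(1))t^p\}$ as $t\to\infty$.
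\end{enumerate}

\stm{Remark 1.} The link need not be monotone, and the errors need no moments or symmetry. Assumption \textbf{A3} is used only in Theorem 3. It holds for normal, logistic and Student errors. For log--Gamma errors it holds with $p=1$ and $c_0=\pi/2$. Indeed, Stirling's formula and the relation $(\Gamma'/\Gamma)(\gamma+\ii t)=\log(1+t)+O(1)$ give, uniformly in $t\ge0$ and $\gamma,\tilde\gamma\in\mathcal K$,
\begin{gather}
|\varphi_\gamma(t)|\asymp(1+t)^{\gamma-1/2}e^{-\pi t/2}\,,\qquad|\varphi_\gamma'(t)|=O\{|\varphi_\gamma(t)|\log(2+t)\}\,,\label{stirling}\\
\varphi_{\tilde\gamma}(t)/\varphi_\gamma(t)=\exp\big[-\ii t\log(\tilde\gamma/\gamma)+(\tilde\gamma-\gamma)\{\log(1+t)+O(1)\}\big]\,,\label{ratio}
\end{gather}
where the last $O(1)$ is complex.

\vskip0.12in
The results are governed by a bounded $\rho$--function and its periodic version,
$$
\rho^\circ(z)=\frac{|\sin(z/2)|}{1+|\sin(z/2)|}\,,\qquad\rho(z)=\rho^\circ(\min\{|z|,\pi\})\,.
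$$
Both have maximum $1/2$. For a fit $(\bb,\xi,\bz,\psi)$ and a frequency with $\varphi(t)\ne0$, put
$$
D(\bx)=\eta(\bbe\tr\bx)-\xi(\bb\tr\bx)\,,\quad
w_t=\frac{|\varphi(t)|}{|\varphi(t)|+|\psi(t)|}\,,\quad
\vartheta_t=\arg\psi(t)-\arg\varphi(t)\,,
$$
with $\arg0=0$. Expectations involving a fit are taken over $\bx$ with the fit held fixed.

\stm{Lemma 1.} \textsl{Let $\eta\in\mathcal L_n$, $1\le T\le\sqrt n$ and $n\ge1+\sqrt n\log^2n$, $n\ge3$. Suppose that $\Omega_n$ occurs, and consider an accepted fit with at most $\ve n$ nonzero shifts. Let $\mathcal T\subset\mathcal G_n\cap[0,T]$ be a nonempty set on which $\varphi\ne0$, and put}
$$
r_n=\frac3{\log n}+C_q\,\frac{T\log^2n}{\sqrt n}\sum_{t\in\mathcal T}\frac1{|\varphi(t)|}\,,
$$
\textsl{with a suitable constant $C_q$ depending only on $q$.}
\begin{enumerate}
\item[a)] \textsl{If the weights $w_t$, $t\in\mathcal T$, lie in an interval of length $\nu$, then}
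$$\esp\max_{t\in\mathcal T}\rho^\circ\{tD(\bx)-\vartheta_t\}\le\ve+\nu+r_n\,.$$
\item[b)] \textsl{For $t\in\mathcal T$, $(1-2\ve)\max(w_t,1-w_t)\le\min(w_t,1-w_t)+r_n$.}
\end{enumerate}

Our first theorem determines when the bias can be removed.

\stm{Theorem 1.} \textsl{Assume that \textbf{A1} and \textbf{A2} hold.}
\begin{enumerate}
\item[a)] \textsl{If $\{t:\varphi(t)\ne0\}$ is unbounded, then $\rad(\wC)$ and $d(\wbbe,\bbe_n)$ tend to zero in probability along every admissible sequence.}
\item[b)] \textsl{If this set is bounded, then for every $\bbe_1$ close enough to $\bbe_0$ there are shifts that make $(\bbe_0,\eta_0)$ and $(\bbe_1,\eta_0)$ indistinguishable. Hence no estimator is consistent at both points, even if $\varphi$ and $\eta_0$ are known.}
\end{enumerate}

\stm{Remark 2.} A strongly unimodal, that is, log--concave, density has exponential tails. Its characteristic function is therefore analytic, and a) applies. The bound $1/2$ cannot be improved, since half of the observations may follow each of two regression functions.

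\vskip0.12in
We turn to rates and constants. For $\bth\perp\bbe_0$, let
$$
V_{\bth}(\bx)=\eta_0'(\bbe_0\tr\bx)\,\bth\tr\bx\,,\qquad
\Psi(\bth)=\inf_h\esp\,\rho\{V_{\bth}(\bx)-h(\bbe_0\tr\bx)\}\,,
$$
where $h$ ranges over the Borel functions. With $\|\cdot\|_\infty$ the essential supremum under the law of $\bx$, define
$$
\kappa=\max\{\|\bth\|:\Psi(\bth)\le\ve\}\,,\qquad
\ve_*=\min\{\Psi(\bth):\|V_{\bth}\|_\infty=\pi/2\}\,.
$$
Lemma 4 in the Appendix shows that $0<\kappa<\infty$ and $\ve_*>0$. Neither quantity depends on the error distribution. Finally, let $\mathcal E(T)=\int_T^\infty(|\varphi|^2+|\varphi'|^2)$ if $\varphi$ is continuously differentiable on $(T,\infty)$, and $\mathcal E(T)=\infty$ otherwise.

\stm{Theorem 2.} \textsl{Assume that \textbf{A1} and \textbf{A2} hold. Let $T=T(n)\to\infty$ and $\delta>0$.}
\begin{enumerate}
\item[a)] \textsl{Suppose that $\min_{0\le t\le T}|\varphi(t)|\ge T\log^3n/\sqrt n$. Then $\rad(\wC)=O_{\prob}(1/T)$ along every admissible sequence. If moreover $\ve<\ve_*$, then $\prob\{\rad(\wC)\le(\kappa+\delta)/T\}\to1$.}
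\item[b)] \textsl{Suppose that $n\,\mathcal E(T)\to0$. Then there is an admissible sequence, with $d(\bbe_n,\bbe_0)\ge(\kappa-\delta)/T$ for large $n$, that is indistinguishable from $(\bbe_0,\eta_0)$ with suitable shifts. The error distribution is the same in both models.}
\end{enumerate}

For supersmooth errors the two bounds meet.

\stm{Theorem 3.} \textsl{Assume that \textbf{A1} to \textbf{A3} hold. Let $T_n=\{\log n/(2c_0)\}^{1/p}$ and $\delta>0$.}
\begin{enumerate}
\item[a)] \textsl{Along every admissible sequence, $\rad(\wC)$ and $d(\wbbe,\bbe_n)$ are $O_{\prob}(1/T_n)$. If $\ve<\ve_*$, they are at most $(\kappa+\delta)/T_n$ with probability tending to one.}
\item[b)] \textsl{Let $\varphi=\varphi_{\gamma_0}$ with $\gamma_0\in\mathcal K$, so that $T_n=\pi^{-1}\log n$. Then, for every $\ve<1/2$ and along every admissible sequence, $\prob\{\rad(\wCg)\le(\kappa+\delta)/T_n\}\to1$.}
\item[c)] \textsl{Let $\mathcal C_n$ be confidence sets, possibly depending on $\varphi$, with asymptotic coverage at least $1-\alpha$ along every admissible sequence. Then, at $(\bbe_0,\eta_0)$ and for suitable shifts,}
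$$\liminf_{n\to\infty}\prob\{\rad(\mathcal C_n)\ge(\kappa-\delta)/T_n\}\ge1-\alpha\,.$$
\textsl{Likewise, every estimator has error at least $(\kappa-\delta)/(2T_n)$ with probability at least $1/2-o(1)$ along some admissible sequence.}
\end{enumerate}

Thus $\kappa$ is the exact constant for confidence sets, and for $\ve<\ve_*$ the estimator $\wbbe$ is within a factor two of the lower bound. Under (\ref{lg}) the optimal radius $\pi\kappa/\log n$ is the same for every shape $\gamma_0$.

As an example, let $q=2$, let $\eta_0$ be linear with slope $c>0$, and let $\bx$ be uniform on a centred rectangle with one side parallel to $\bbe_0$ and the other of length $2l$. Then $\Psi(\bth)=A^{-1}\int_0^A\rho$ with $A=cl\|\bth\|$. It follows that $\ve_*=1-4(2-\sqrt2)/\pi\approx0.254$, that $\kappa\sim4\ve/(cl)$ as $\ve\to0$, and that $\kappa=(4-\pi)/\{cl(1-2\ve)\}$ for $\ve\ge1-2/\pi$.

\stm{Remark 3.} No efficiency need be lost on clean data. Let $\widetilde{\bbe}$ be any estimator that is $\sqrt n$--consistent in the absence of outliers, such as a robust profile estimator. Keep it if its distance to $\wC$ is at most $\log n/\sqrt n$, and replace it by $\wbbe$ otherwise. By Proposition 1, on clean data the result equals $\widetilde{\bbe}$ with probability tending to one. On $\Omega_n$ its error is at most $\rad(\wC)+\log n/\sqrt n$, so it inherits part a) of Theorems 1 to 3.

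\stm{Remark 4.} Suppose that $|\varphi(t)|\asymp(1+t)^{-s}$ and $|\varphi'(t)|=O(t^{-s})$ with $s>1/2$, as for Laplace errors. Theorem 2 then gives the polynomial rate $(\log^6n/n)^{1/(2s+2)}$ and excludes rates faster than $n^{-1/(2s-1)}$. These two exponents do not match. We also leave open whether $\kappa$ is attainable for a completely unknown error distribution when $\ve\ge\ve_*$.

\section{The nuisance parameter and the link}

Under (\ref{model}) the link is not identified at a given point, because the outliers can rewrite it on any slab of probability less than $\ve$. In this section we replace the bound on their number by the following assumption, which the schemes of Agostinelli \textsl{et al.} (2017) satisfy at every interior point $\bx_0$ of their design.

\begin{enumerate}
\item[\textbf{A4.}] The pairs $(\bx_i,\zeta_i)$ are i.i.d., $\prob(\zeta_i\ne0\,|\,\bx_i)\le\ve$, and $\bx$ has a density bounded away from zero near a point $\bx_0$.
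\end{enumerate}

The errors have density (\ref{lg}), and we write $\mu=\eta(\bbe\tr\bx_0)$. Consider all sequences $(\bbe_n,\eta_n,\gamma_n)\to(\bbe_0,\eta_0,\gamma_0)$, with $\gamma_0$ interior to $\mathcal K$ and shifts satisfying \textbf{A4}. We call $R_n$ the \textsl{minimax error} of a parameter if two conditions hold for every $\delta>0$. First, one estimator has error at most $(1+\delta)R_n$ with probability tending to one along all these sequences. Second, every estimator has error at least $(1-\delta)R_n$ with probability at least $1/2-o(1)$ along one of them.

\stm{Theorem 4.} \textsl{For log--Gamma errors, under \textbf{A4} with $0<\ve<1/2$, the minimax errors are}
\begin{enumerate}
\item[a)] $\displaystyle\frac{\pi\arcsin\{\ve/(1-\ve)\}}{\log n}$ \ \textsl{for $\mu-\log\gamma$, whether or not $\gamma$ is known;}
\item[b)] $\displaystyle\frac{-\log(1-\ve)}{2\log\log n}$ \ \textsl{for $\gamma$;}
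\item[c)] $\displaystyle\frac{-\log(1-\ve)}{2\gamma_0\log\log n}$ \ \textsl{for $\mu$, when $\gamma$ is unknown.}
\end{enumerate}
\textsl{They are attained by estimators that depend only on $\ve$, $\mathcal K$ and $\bx_0$.}

\vskip0.12in
In terms of the Gamma response $e^y$, part a) concerns its scale and part c) its mean. Not knowing $\gamma$ costs nothing for the scale, but it slows the estimation of the mean from $1/\log n$ to $1/\log\log n$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

\subsection{Proof of Proposition 1.}
Fix $k$, $t$ and $\mathcal P\in\Pi_k$, and condition on the covariates and the shifts. The variables $u_i=e^{\ii ty_i}-\varphi(t)e^{\ii t\{\eta(\bbe\tr\bx_i)+\zeta_i\}}$ are independent and centred, with $\esp|u_i|^2\le1$. Hence $n^{-1}\sum_C|\sum_{\bx_i\in C}u_i|$ has mean at most $n^{-1}\sum_C\sqrt{n_C}\le3k/\sqrt n$. Changing one error changes it by at most $2/n$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $u$ with probability at most $e^{-nu^2/2}$. It therefore exceeds $\tau_k$ with probability at most $n^{-8q}$. The same two bounds apply to $\sum_C|n_C/n-\prob(\bx\in C)|$. There are at most $n(n^2+2)(3n)^{2q}\le n^{6q}$ events in all, so $\prob(\Omega_n)\ge1-1/n$. On $\Omega_n$ the true quadruple is an accepted fit with at most $\ve n$ nonzero shifts, which gives the other claims. $\square$

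\subsection{Proof of Lemma 1.}
Take $k=\lceil T\log^2n\rceil\le n$ and the partition generated by net points within $1/k$ of $\bbe$ and $\bb$. Write $m(\bx)=\eta(\bbe\tr\bx)$ and $\tilde m(\bx)=\xi(\bb\tr\bx)$. On each cell, $\bbe\tr\bx$ and $\bb\tr\bx$ vary by at most $3/k$, so $tm$ and $t\tilde m$ vary by at most $\omega=3/\log n$.

Fix a cell $C$ with $n_C>0$ and a point $\bx\in C$. Let $a$ and $\tilde a$ be the proportions of its observations with $\zeta_i=0$ and with $z_i=0$. Let $Z$ and $\tilde Z$ be the cell averages of $e^{\ii t\{m(\bx_i)+\zeta_i\}}$ and $e^{\ii t\{\tilde m(\bx_i)+z_i\}}$. Then
\begin{equation}\label{disc}
|Z-ae^{\ii tm(\bx)}|\le1-a+\omega\,,\qquad|\tilde Z-\tilde ae^{\ii t\tilde m(\bx)}|\le1-\tilde a+\omega\,.
\end{equation}
Put $r_{C,t}=|\varphi(t)Z-\psi(t)\tilde Z|/\{|\varphi(t)|+|\psi(t)|\}$. Both the truth and the fit satisfy (\ref{accept}), so
\begin{equation}\label{res}
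\sum_C\frac{n_C}n\,r_{C,t}\le\frac{2\tau_k}{|\varphi(t)|}\,.
\end{equation}

a) Let $A_t=w_ta+(1-w_t)\tilde a$ and $\theta=\{tD(\bx)-\vartheta_t\}/2$. After a rotation of the complex plane, (\ref{disc}) gives
$$
|w_t\,a\,e^{\ii\theta}-(1-w_t)\,\tilde a\,e^{-\ii\theta}|\le1-A_t+\omega+r_{C,t}\,.
$$
The imaginary part of the number on the left is $A_t\sin\theta$. Hence $A_t(1+|\sin\theta|)\le1+\omega+r_{C,t}$, and so $\rho^\circ(2\theta)\le1-A_t+\omega+r_{C,t}$. Let $w$ be any one of the weights $w_t$, $t\in\mathcal T$. Then
$$
\sup_{\bx\in C}\max_{t\in\mathcal T}\rho^\circ\{tD(\bx)-\vartheta_t\}\le w(1-a)+(1-w)(1-\tilde a)+\nu+\omega+\sum_{t\in\mathcal T}r_{C,t}\,.
$$
Average over the cells with weights $n_C/n$. As $w$ does not depend on the cell, the first two terms contribute at most $w\ve+(1-w)\ve=\ve$. Replacing $n_C/n$ by $\prob(\bx\in C)$ on the left costs at most $\tau_k$, and (\ref{res}) completes the proof.

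b) By (\ref{disc}), $|Z|\ge2a-1-\omega$, while $|\tilde Z|\le1$. Thus $w_t(2a-1)\le1-w_t+\omega+r_{C,t}$. Averaging gives $(1-2\ve)w_t\le1-w_t+r_n$. The same holds with $w_t$ and $1-w_t$ exchanged. $\square$

\subsection{Auxiliary results.}
We assume \textbf{A1} and \textbf{A2} in Lemmas 2 to 4. By a \textsl{sequence of fits} we mean a choice, for each $n$ in a subsequence, of a sample in $\Omega_n$ with true parameters $(\bbe_n,\eta_n)$ and of an accepted fit with at most $\ve n$ nonzero shifts. Its direction is denoted by $\bb_n$, and its function $D$ by $D_n$. By Proposition 1, to bound $\rad(\wC)$ it suffices to bound $d(\bb_n,\bbe_n)$ along every sequence of fits.

\stm{Lemma 2.} \textsl{If $|s_n|\,d(\bb_n,\bbe_n)\to\infty$, then $\esp\exp[\ii\{s_n\eta_n(\bbe_n\tr\bx)-h_n(\bb_n\tr\bx)\}]\to0$ for all real Borel functions $h_n$.}

\vskip0.05in\noindent\textsc{Proof.} Extend the links linearly outside $[-1,1]$, and call the phase $\Phi_n(\bx)$. There is a unit vector $\bv_n\perp\bb_n$ with $\Delta_n=\bbe_n\tr\bv_n\ge d(\bb_n,\bbe_n)/\sqrt2$. Fix $\delta>0$. By \textbf{A2}, there are finitely many disjoint subsets $E_j$ of the unit ball, of total probability at least $1-\delta$, and constants $c_j\ne0$ with $|\eta_0'(\bbe_0\tr\bx)/c_j-1|\le\delta$ on $E_j$. Let $f_j=f\,1_{E_j}$, $I_j=\int f_je^{\ii\Phi_n}$ and $u_n=\pi/(c_js_n\Delta_n)\to0$.

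By the mean value theorem, $\Phi_n(\bx+u_n\bv_n)-\Phi_n(\bx)$ is within $\pi\delta+o(1)$ of $\pi$, uniformly on $E_j$. Therefore $\int f_j(\bx)e^{\ii\Phi_n(\bx+u_n\bv_n)}d\bx$ is within $\pi\delta\int f_j+o(1)$ of $-I_j$. By the continuity of translations in $L^1$, it also equals $I_j+o(1)$. Summing over $j$, the expectation has modulus at most $\delta+\pi\delta/2+o(1)$. $\square$

\stm{Lemma 3.} \textsl{Let $t_{nj}\in\mathcal G_n$, $j\ge1$, satisfy $(1+t_{nj})\log^2n/\{\sqrt n\,|\varphi(t_{nj'})|\}\to0$ for all $j,j'$. Then there is no sequence of fits such that $|\sum_jl_jt_{nj}|\,d(\bb_n,\bbe_n)\to\infty$ for every nonzero finite vector of integers $(l_j)$.}

\vskip0.05in\noindent\textsc{Proof.} Suppose there is one, and fix $M$. Among the weights $w_t$ at the first $M^2$ frequencies, some $M$ lie in an interval of length $1/M$. Along a further subsequence, their indices form a fixed set $J$. By Lemma 2, every nontrivial Fourier coefficient of the law of $(t_{nj}D_n(\bx)-\vartheta_{t_{nj}})_{j\in J}$ modulo $2\pi$ tends to zero. This vector therefore converges in law to independent uniform angles $U_1,\dots,U_M$. Lemma 1a) gives $\esp\max_{j\le M}\rho^\circ(U_j)\le\ve+1/M$. Letting $M\to\infty$ we get $1/2\le\ve$, a contradiction. $\square$

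\stm{Lemma 4.} \textsl{The function $\Psi$ is continuous, vanishes only at $\mathbf 0$, and tends to $1/2$ as $\|\bth\|\to\infty$. If $0<\Psi(\bth)<1/2$ and $0<\lambda<1$, then $\Psi(\lambda\bth)<\Psi(\bth)$.}

\vskip0.05in\noindent\textsc{Proof.} Continuity holds because $\rho$ is Lipschitz. Let $s(r)$ be the supremum of $\prob\{|V_{\bth}(\bx)-h(\bbe_0\tr\bx)|\le r\}$ over $h$ and unit vectors $\bth\perp\bbe_0$. The part of this event on which $|\eta_0'|\ge\sqrt r$ meets each line parallel to $\bth$ in a set of length at most $2\sqrt r$. So \textbf{A1} and \textbf{A2} imply that $s(r)\to0$ as $r\to0$. The bound $\Psi(\bth)\ge\rho(r\|\bth\|)\{1-s(r)\}$ gives positivity and the limit.

Now take $\Psi(\bth)<c<1/2$, and $0<r<\pi$ with $s(r/\|\bth\|)\le1/2-c$. Any $Z=V_{\bth}(\bx)-h(\bbe_0\tr\bx)$ with $\esp\rho(Z)\le c$ has $\prob(|Z|\le\pi)\ge1-2c$, so $\prob(r\le|Z|\le\pi)\ge1/2-c$. Hence
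$$\esp\rho(Z)-\esp\rho(\lambda Z)\ge(1/2-c)\min_{r\le z\le\pi}\{\rho(z)-\rho(\lambda z)\}\,.$$
The right side is positive and does not depend on $h$. $\square$

\stm{Lemma 5.} \textsl{Let $P_0$ have a density at least $c/(1+y^2)$. Let $P_1-P_0$ have Fourier transform $\varphi H$, where $H$ vanishes on $[-T,T]$ and has supremum norm and Lipschitz constant at most $B$. Then $\chi^2(P_1,P_0)\le B^2\mathcal E(T)/c$.}

\vskip0.05in\noindent\textsc{Proof.} If $\mathcal E(T)<\infty$, then $\varphi H$ and its weak derivative are square integrable. By Plancherel's theorem, $P_1-P_0$ has a density $u$ with $2\pi\int(1+y^2)u^2=\int\{|\varphi H|^2+|(\varphi H)'|^2\}\le6B^2\mathcal E(T)$. $\square$

\vskip0.12in
The next construction rests on a classical interpolation formula for functions of exponential type (see Boas, 1954, Chapter 11), which we derive in the form needed.

\stm{Lemma 6.} \textsl{Let $m_0,m_1$ be two regression functions, $T\ge1$ and $0<\delta<1$. For each of them there is a conditional law of $\zeta$ given $\bx$ with}
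$$\prob(\zeta\ne0\,|\,\bx)\le\delta+\rho[T\{m_1(\bx)-m_0(\bx)\}]\,,$$
\textsl{such that the $\chi^2$ divergence between the two laws of $(\bx,y)$ is at most $C\mathcal E(T)/\delta$. Here $C$ depends only on the error distribution.}

\vskip0.05in\noindent\textsc{Proof.} Fix $\bx$. After a translation, the two regression values are $\pm\theta/T$ with $\theta\ge0$. We first build a variable $W$ with $\prob(W=\theta)=1-\rho(2\theta)$ and $\esp\sin(tW)=0$ for $|t|\le1$. If $\theta\ge\pi/2$, let $W=\pm\theta$ with equal probabilities. Otherwise, let $a_k=(k+1/2)\pi$ and expand $\sin(\theta t)$ in the orthogonal basis $\{\sin(a_kt)\}_{k\ge0}$ of $L^2[0,1]$. This gives, for $|t|\le1$,
$$
\sin(\theta t)=S(t):=\sum_{k\ge0}(-1)^kd_k\sin(a_kt)\,,\qquad d_k=\frac{2\theta\cos\theta}{a_k^2-\theta^2}\ge0\,,
$$
with uniform convergence. Taking $t=1$ shows that $\sum d_k=\sin\theta$. Let $W$ equal $\theta$ with probability $1/(1+\sin\theta)$, and $(-1)^{k+1}a_k$ with probability $d_k/(1+\sin\theta)$. Then $\esp\sin(tW)=\{\sin(\theta t)-S(t)\}/(1+\sin\theta)$. Since $S$ is odd and $S(2-t)=S(t)$, it is $\theta$--Lipschitz on $\real$. Hence $\esp\sin(tW)$ is $\pi$--Lipschitz.

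With probability $1-\delta$, let the shifted mean be $W/T$ in the model with value $\theta/T$ and $-W/T$ in the other. With probability $\delta$, let it be standard Cauchy in both. As $1+(y-\epsilon)^2\le2(1+y^2)(1+\epsilon^2)$, both conditional densities of $y$ are at least $\delta\,\esp(1+\epsilon^2)^{-1}/\{2\pi(1+y^2)\}$. Apply Lemma 5 with $H(t)=\pm2\ii(1-\delta)\esp\sin(tW/T)$ and average over $\bx$. $\square$

\vskip0.12in
We record a consequence for sequences of regression functions:
\begin{equation}\label{mask}
\mbox{if }\ n\,\mathcal E(T)\to0\ \mbox{ and }\ \limsup\esp\,\rho\{T(m_1-m_0)\}<\ve\,,
\end{equation}
then suitable shifts satisfying (\ref{model}) make $m_0$ and $m_1$ indistinguishable. Indeed, draw the shifts independently as in Lemma 6, with $\delta$ small. The $\chi^2$ divergence between the samples is at most $\{1+C\mathcal E(T)/\delta\}^n-1\to0$. By Chebyshev's inequality, more than $\ve n$ shifts are nonzero with probability $o(1)$. In that event we set them all to zero, which changes the laws by $o(1)$ in total variation.

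\subsection{Proof of Theorem 1.}
a) Choose $s_l>0$ with $\varphi(s_l)\ne0$ and $s_{l+1}/s_l\to\infty$. By continuity of $\varphi$, we can let $l(n)\to\infty$ so slowly that, for large $n$ and all $l\le2l(n)$, $s_l\le n^{1/8}$ and $|\varphi|\ge n^{-1/8}$ at the grid point nearest to $s_l$. Let $t_{nj}$ be the grid point nearest to $s_{l(n)+j}$. Every nontrivial integer combination of the $t_{nj}$ is dominated by its last term, so its modulus tends to infinity. Lemma 3 then excludes sequences of fits with $d(\bb_n,\bbe_n)$ bounded away from zero. The claim on $\wbbe$ follows from Proposition 1.

b) There is a fixed $T\ge1$ with $\mathcal E(T)=0$. For $\bbe_1$ close to $\bbe_0$, the functions $m_j(\bx)=\eta_0(\bbe_j\tr\bx)$ satisfy (\ref{mask}). $\square$

\subsection{Proof of Theorem 2.}
a) Let $\lambda_1,\lambda_2,\ldots\in(0,1)$ be linearly independent over the rationals, and let $t_{nj}=\lfloor n\lambda_jT\rfloor/n$. Every nontrivial integer combination of these frequencies has exact order $T$. By Lemma 3, $T\,d(\bb_n,\bbe_n)$ is bounded along every sequence of fits. This is the first claim.

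For the second, change the sign of $\bb_n$ and reflect its link if necessary, and pass to a subsequence along which $T(\bb_n-\bbe_n)\to\bth$. Then $\bth\perp\bbe_0$, and we must show that $\|\bth\|\le\kappa$. By the mean value theorem, uniformly on the unit ball,
\begin{equation}\label{lin}
TD_n(\bx)=-V_{\bth}(\bx)+(\mbox{a function of }\bb_n\tr\bx)+o(1)\,.
\end{equation}
Let $\lambda$ be the largest number in $(0,1]$ with $\|V_{\lambda\bth}\|_\infty\le\pi/2$. Lemma 1a), with the single frequency $\lfloor n\lambda T\rfloor/n$ and $\nu=0$, gives functions $h_n$ such that
$$\esp\,\rho^\circ\{V_{\lambda\bth}(\bx)-h_n(\bb_n\tr\bx)\}\le\ve+o(1)\,.$$
Here $\bb_n$ may be replaced by $\bbe_0$. To see this, take rotations $\mathbf O_n\to\mathbf I$ with $\mathbf O_n\bb_n=\bbe_0$. Then $\bb_n\tr\bx=\bbe_0\tr\mathbf O_n\bx$, the law of $\mathbf O_n\bx$ tends to that of $\bx$ in total variation by \textbf{A1}, and $V_{\lambda\bth}$ is uniformly continuous.

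Next, $\rho^\circ(v-h)$ is an increasing function of $|e^{\ii v}-e^{\ii h}|$. When $|v|\le\pi/2$, reflecting $e^{\ii h}$ into the right half--plane does not increase this distance. We may therefore assume that $|h_n|\le\pi/2$, and then $\rho^\circ$ may be replaced by $\rho$. Thus $\Psi(\lambda\bth)\le\ve<\ve_*$. By the definition of $\ve_*$, $\|V_{\lambda\bth}\|_\infty\ne\pi/2$. Hence $\lambda=1$ and $\|\bth\|\le\kappa$.

b) By Lemma 4, there is $\bth$ with $\|\bth\|>\kappa-\delta$ and $\Psi(\bth)<\ve$. Since $\rho$ is bounded and continuous, there is a smooth $h$ with $\esp\rho\{V_{\bth}(\bx)-h(\bbe_0\tr\bx)\}<\ve$. Put
$$\bbe_n=\frac{\bbe_0+\bth/T}{\|\bbe_0+\bth/T\|}\,,\qquad\eta_n=\eta_0-\frac hT\,.$$
Then $T\,d(\bbe_n,\bbe_0)\to\|\bth\|$, and $T\{\eta_n(\bbe_n\tr\bx)-\eta_0(\bbe_0\tr\bx)\}\to V_{\bth}(\bx)-h(\bbe_0\tr\bx)$ uniformly. So (\ref{mask}) holds. $\square$

\subsection{Proof of Theorem 3.}
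Fix $0<\delta'<1$. By \textbf{A3}, the minimum of $|\varphi|$ on $[0,(1-\delta')T_n]$ is $n^{-(1-\delta')^p/2+o(1)}$, and $\mathcal E\{(1+\delta')T_n\}\le n^{-(1+\delta')^p+o(1)}$. Theorem 2 thus applies with $T=(1\mp\delta')T_n$, and a) follows by taking $\delta'$ small.

For c), consider the two indistinguishable models of Theorem 2b). The set $\mathcal C_n$ covers $\bbe_n$ with probability at least $1-\alpha-o(1)$ under $(\bbe_n,\eta_n)$, and hence also under $(\bbe_0,\eta_0)$. This bounds its radius from below. An estimator cannot be closer than $d(\bbe_n,\bbe_0)/2$ to both indices, so it fails in one of the two models with probability at least $1/2-o(1)$. Choosing that model for each $n$ gives an admissible sequence.

For b), let $T=(1-\delta')T_n$ and take a sequence of fits with $\psi=\varphi_{\tilde\gamma_n}$. As before, we may assume that $T(\bb_n-\bbe_n)\to\bth$. Let $\mathcal T\subset\mathcal G_n\cap[T/3,T]$ have $O(\log^3n)$ points and be $\log^{-2}n$--dense in that interval, so that $r_n\to0$. By Lemma 1b), the weights $w_t$ stay away from $0$ and $1$. Then (\ref{ratio}) forces $\tilde\gamma_n\to\gamma_0$. Using (\ref{ratio}) again, the weights lie in an interval of length $o(1)$, and $\vartheta_t=-t\log(\tilde\gamma_n/\gamma_0)+o(1)$ modulo $2\pi$, uniformly on $\mathcal T$.

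Put $\tilde D_n=D_n+\log(\tilde\gamma_n/\gamma_0)$, which is $O(\log n)$. If $z>\pi$, the interval $[z/3,z]$ contains an odd multiple of $\pi$. It follows that $\max_{t\in\mathcal T}\rho^\circ(t\tilde D_n)\ge\rho(T\tilde D_n)-o(1)$ uniformly. Lemma 1a) now gives $\esp\rho(T\tilde D_n)\le\ve+o(1)$. By (\ref{lin}) and the rotation argument above, $\Psi(\bth)\le\ve$. Hence $\|\bth\|\le\kappa$. $\square$

\subsection{Proof of Theorem 4.}
Write $\alpha_\ve=\arcsin\{\ve/(1-\ve)\}<\pi/2$ and $\ell=\mu-\log\gamma$.

\vskip0.05in\noindent\textsl{Upper bounds.} Let $\bar Z(t)$ be the average of $e^{\ii ty_i}$ over the observations with $\|\bx_i-\bx_0\|\le\log^{-3}n$. Let $T=J/n$ be the grid point nearest to $(\log n-\sqrt{\log n})/\pi$. Call $(\mu,\gamma)\in[-\log n,\log n]\times\mathcal K$ \textsl{feasible} if there is a characteristic function $\phi$ such that $F=1-\ve+\ve\phi$ satisfies
$$
\Big|\frac{\bar Z(t)}{\varphi_\gamma(t)e^{\ii t\mu}}-F(t)\Big|\le\frac1{\log n}\qquad\mbox{for all }t\in\mathcal G_n\cap[0,T]\,.
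$$
We estimate each of $\ell$, $\gamma$ and $\mu$ by the midpoint of its range over the feasible set.

The true pair is feasible with probability tending to one. Indeed, given which observations fall in the ball, \textbf{A4} shows that the mean of $\bar Z(t)$ is $\varphi_\gamma(t)e^{\ii t\mu}\{F(t)+O(\log^{-2}n)\}$ for some such $F$. With probability tending to one the ball contains at least $n/\log^{3q+1}n$ observations. By Hoeffding's inequality, $\bar Z$ then differs from its mean by at most $n^{-1/2}$ times a power of $\log n$, uniformly on the grid, with probability tending to one. On the other hand, (\ref{stirling}) gives $|\varphi_\gamma|\ge n^{-1/2}\exp(\sqrt{\log n}/3)$ on $[0,T]$ for large $n$.

It remains to compare two feasible pairs, with $\Delta=\gamma_2-\gamma_1\ge0$. Each $F_j$ takes values in the disc with centre $1-\ve$ and radius $\ve$. Hence $1-2\ve\le|F_j|\le1$ and $|\arg F_j|\le\alpha_\ve$. By (\ref{ratio}), uniformly over the pairs and over $t\in\mathcal G_n\cap[0,T]$,
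\begin{equation}\label{FF}
\frac{F_2(t)}{F_1(t)}=\{1+o(1)\}\exp\big[\ii t(\ell_1-\ell_2)-\Delta\{\log(1+t)+O(1)\}\big]\,.
\end{equation}
Taking $t=T$ shows that $\Delta\log T=O(1)$. Consequently $\mathrm{Re}\,F_2(t)\le(1+|t|)^{-\Delta}+o(1)$.

Average this inequality over $t=j/n$, $|j|\le J$, with weights $(1-|j|/J)/J$. The Fej\'er kernel is nonnegative, so the average of $\mathrm{Re}\,\phi_2$ is nonnegative and that of $\mathrm{Re}\,F_2$ is at least $1-\ve$. The points with $|t|\le T/\log T$ have total weight $o(1)$, so the right side averages to $T^{-\Delta}+o(1)$. Therefore
$$\Delta\log T\le-\log(1-\ve)+o(1)\,.$$
Next, taking arguments in (\ref{FF}), the points $t(\ell_1-\ell_2)$ stay within $2\alpha_\ve+o(1)$ of $2\pi\mathbb Z$, where $2\alpha_\ve<\pi$. They start at $0$ and move in steps of size $O(\log n/n)$. Thus $T|\ell_1-\ell_2|\le2\alpha_\ve+o(1)$. Finally, when the true pair is feasible, $|\mu_1-\mu_2|\le\{1+o(1)\}\Delta/\gamma_0+O(1/T)$. Since $T\sim\pi^{-1}\log n$, the three midpoints have the stated errors.

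\vskip0.05in\noindent\textsl{Lower bounds.} It suffices to find indistinguishable models whose parameters differ by almost twice the stated error. For a), take $T=(1+\delta)\pi^{-1}\log n$ and the links $\eta_0$ and $\eta_0+2\theta/T$, with $0<\theta<\alpha_\ve$ and the same $\gamma_0$. Then $\rho(2\theta)<\ve$ and $n\mathcal E(T)\to0$, so Lemma 6 provides shifts satisfying \textbf{A4}.

For b) and c), let $T=\log n$ and $0<c<-\log(1-\ve)$. Put $\Delta=c/\log T$, $\gamma_n=\gamma_0+\Delta$ and $\eta_n=\eta_0+\log(\gamma_n/\gamma_0)$. The shapes differ by $\Delta$ and the links by $\{1+o(1)\}\Delta/\gamma_0$. Let $G_\gamma$ be the law of the logarithm of a Gamma variable with shape $\gamma$ and scale one. If the shifts are independent of $\bx$ with laws $Q_0$ and $Q_1$, then $y-\eta_0(\bbe_0\tr\bx)+\log\gamma_0$ has laws $G_{\gamma_0}*Q_0$ and $G_{\gamma_n}*Q_1$ in the two models.

We have $G_{\gamma_0}=G_{\gamma_n}*L$, where $L$ is the law of the logarithm of a Beta$(\gamma_0,\Delta)$ variable. With $s=1/(T\log T)$,
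$$
M:=L[-s,0]=\frac{\Gamma(\gamma_n)}{\Gamma(\gamma_0)\Gamma(\Delta)}\int_0^{1-e^{-s}}v^{\Delta-1}(1-v)^{\gamma_0-1}dv=\{1+o(1)\}\,s^\Delta\to e^{-c}>1-\ve\,.
$$
Choose $0<\delta<\ve/2$ with $(1-2\delta)e^{-c}>1-\ve$. Let $\mathsf D$ be the unit mass at zero, and $\mathsf C_\sigma$ the Cauchy law with scale $\sigma$. Let $K$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$, and put $K_T(y)=TK(Ty)$. Define $N=M\,\mathsf D-L|_{[-s,0]}$ and
$$
Q_0=(1-2\delta)\mathsf D+\delta\,\mathsf C_{1/T}+\delta\,\mathsf C_1\,,\qquad
Q_1=L*Q_0+(1-2\delta)(N-N*K_T)\,.
$$
The measure $L+N$ is nonnegative and has an atom of size $M$ at zero. Moreover, $|N*K_T(y)|\le C\,sT\cdot T/(1+T^2y^2)$ with $sT\to0$, while the density of $\delta L*\mathsf C_{1/T}$ is at least a fixed positive multiple of $T/(1+T^2y^2)$. So for large $n$, $Q_1$ is a probability measure with $Q_1\{0\}\ge(1-2\delta)M\ge1-\ve$, and both models satisfy \textbf{A4}.

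The difference of the two laws is $(1-2\delta)\,G_{\gamma_n}*(N-N*K_T)$. The Fourier transform of $N-N*K_T$ vanishes on $[-T,T]$, and it is bounded and Lipschitz uniformly in $n$. The component $\mathsf C_1$ supplies the lower bound on the density required in Lemma 5. By that lemma and (\ref{stirling}), the $\chi^2$ divergence for one observation is at most $e^{-\{\pi+o(1)\}T}=o(1/n)$. The two models are thus indistinguishable. Letting $c\uparrow-\log(1-\ve)$ completes the proof. $\square$

\section*{References}
\small
\begin{description}
\item Agostinelli, C., Bianco, A. M. and Boente, G. (2017). Robust estimation in single index models when the errors have a unimodal density with unknown nuisance parameter. arXiv:1709.05422.
\item Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2017). Consistent robust regression. \textsl{Adv. Neural Inf. Process. Syst.}, \textbf{30}.
\item Boas, R. P. (1954). \textsl{Entire Functions}. Academic Press, New York.
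\item Boente, G. and Rodriguez, D. (2012). Robust estimates in generalized partially linear single-index models. \textsl{TEST}, \textbf{21}, 386-411.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \textsl{Ann. Statist.}, \textbf{38}, 100-145.
\item Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \textsl{Ann. Statist.}, \textbf{49}, 272-294.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \textsl{Ann. Statist.}, \textbf{46}, 1932-1960.
\item Cook, R. D. and Weisberg, S. (1982). \textsl{Residuals and Influence in Regression}. Chapman and Hall, New York.
\item Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. \textsl{Adv. Neural Inf. Process. Syst.}, \textbf{32}.
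\item Das, S., Chatterjee, S. and Batra, J. (2026). Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.
\item Delecroix, M., Hristache, M. and Patilea, V. (2006). On semiparametric $M$-estimation in single-index regression. \textsl{J. Statist. Plann. Inf.}, \textbf{136}, 730-769.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026a). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026b). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. \textsl{Proc. Int. Conf. Machine Learning}.
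\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \textsl{Ann. Statist.}, \textbf{16}, 552-586.
\item H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. \textsl{Ann. Statist.}, \textbf{21}, 157-178.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \textsl{Ann. Math. Statist.}, \textbf{35}, 73-101.
\item Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \textsl{J. Amer. Statist. Assoc.}, \textbf{102}, 495-506.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \textsl{IEEE Trans. Inform. Theory}, \textbf{71}.
\item McDiarmid, C. (1989). On the method of bounded differences. In \textsl{Surveys in Combinatorics}, 148-188. Cambridge University Press.
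\item She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. \textsl{J. Amer. Statist. Assoc.}, \textbf{106}, 626-639.
\end{description}

\end{document}
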